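# Exact Capacity of a Minimum Complexity Quantum Reservoir: What Dephasing Changes and What It Preserves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $N$-qubit quantum reservoir has $4^N$ Pauli features, but they need not be linearly independent functions of the input history. The number of independent features is the total information processing capacity. We determine it for the bipolar-input XX chain of Song, Yang, Fan, and Tanaka, for every $N\ge3$ and all hyperparameters with nonzero input scaling, coupling, and amplitude damping. The capacity is $4^N$, apart from three exceptions. A mirror-symmetric sign pattern removes almost half of it. At zero transverse field, a twisted mirror symmetry has a similar effect, and a parity symmetry removes one feature. Uniform dephasing never changes the capacity, whereas any dephasing profile without mirror symmetry restores the missing half. Uniform dephasing does change every nonconstant feature: readout spaces at distinct rates are linearly independent modulo constants. Furthermore, no reservoir with fewer qubits reproduces a single nonconstant output of the uniform chain. At full capacity, no static Hamiltonian on the same qubits can compensate for a change in the dephasing rate. The proofs rest on an irreducibility theorem that holds for every evolution time.

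## I. Introduction

In reservoir computing, a fixed dynamical system turns an input history into features, and a trained linear readout combines them [1]. The functions available to the readout form a vector space, called the readout space. Its dimension is the total information processing capacity (IPC) [2], which the reservoir divides among delays and degrees of nonlinearity.

Quantum reservoir computing (QRC) is motivated largely by the $4^N$ operator degrees of freedom of $N$ qubits [3]. Sannia *et al.* introduced a model in which the input modulates a field while amplitude damping supplies fading memory [4]. Song, Yang, Fan, and Tanaka replaced its disordered, fully connected network by a uniform XX chain with input weights $\pm\alpha$, and added pure dephasing [5]. They read out all $4^N$ Pauli strings. Their simulations indicate that the two noise rates together reach capacity profiles that may be unavailable from either rate alone.

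The total IPC of spin reservoirs has mainly been studied by computing it for small systems [6]. Jeanfavre, Marković, and Haack recently expressed it as the rank of the solution of a Lyapunov equation [7]. They derived upper bounds from unitary symmetries and gave few-qubit examples in which the capacity profile varies while the total stays fixed. Baumann *et al.* analyzed how the form of the dissipation and the input amplitude affect memory and its distribution over products of inputs [8]. We know of no lower bound that matches the symmetry bounds at all sizes and parameter values.

Related questions arise in quantum control. Hu *et al.* proved that reflection symmetry is the only obstruction to universality for a closed Ising chain with separately tunable global controls [9]. With a single global field, an $X$-parity is a further obstruction [10]. These results do not settle the reservoir problem. The chain of Ref. [5] may have just one control, its Hamiltonian and noise are never switched off, and each input lasts for a prescribed time.

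Two questions about this architecture are therefore open. How many independent features survive the removal of all disorder except the input signs? Does dephasing create features that a different Hamiltonian could not have supplied? We answer the first with a closed formula (Theorem III.4). We answer the second by showing that every nonconstant output of a uniform chain determines both noise rates (Theorems IV.2 and IV.3).

Section II specifies the model. Section III gives the capacity formula and the irreducibility theorem behind it. Section IV compares readout spaces at different noise rates, and Sec. V concludes. All proofs are collected in Appendix A.

## II. Reservoir model

We use the model of Ref. [5], except that the dephasing rate may depend on the site. Our symbols $N,\alpha,h,\gamma,\kappa$ correspond to $N_{\rm q},\alpha_{\rm in},h_{\rm z},\gamma_{\rm ad},\gamma_{\rm pd}$ there.

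### A. Input layer and quantum reservoir

The inputs $\mathbf u[n]\in\mathbb R^{N_{\rm u}}$ are independent and identically distributed. Their law has compact support $D$ with nonempty interior. Let $W$ be an $N\times N_{\rm u}$ matrix with entries $\pm\alpha$ and rows $W_j$. The Hamiltonian is

$$
H(\mathbf u)=J\sum_{j=1}^{N-1}(X_jX_{j+1}+Y_jY_{j+1})+h\sum_{j=1}^NZ_j+\sum_{j=1}^N(W\mathbf u)_jX_j ,
\tag{1}
$$

and the jump operators are $\sqrt\gamma\,\sigma_j^-$ and $\sqrt{\kappa_j}\,Z_j$. The Lindbladian and the state update are

$$
L_{\mathbf u}=L_0+\sum_{m=1}^{N_{\rm u}}u_mV_m,\qquad \rho[n]=e^{L_{\mathbf u[n]}}\rho[n-1].
\tag{2}
$$

The evolution time has been absorbed into the parameters. By a *chain* we mean this system with

$$
N\ge3,\quad \alpha>0,\quad J\ne0,\quad h\in\mathbb R,\quad \gamma>0,\quad \kappa_j\ge0 .
$$

A chain is *uniform* if all $\kappa_j$ equal one value $\kappa$.

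We also need a larger class for comparison. A *damped reservoir* has an arbitrary static Hamiltonian in place of the first two sums in Eq. (1), an arbitrary real matrix $W$, and local rates $\gamma_j>0$ and $\kappa_j\ge0$. This class contains the Ising reservoirs of Ref. [4].

### B. Readout

The readout space is well defined because of the following elementary fact.

**Lemma II.1 (Contractivity).** *For a damped reservoir, the channels $e^{L_{\mathbf u}}$ are strictly contractive in trace norm, with a common constant for $\mathbf u$ in any compact set.*

*Proof.* Given in Appendix A 1.

Uniform strict contractivity implies the echo state and fading memory properties [11, Proposition 1]. Thus each history $\underline{\mathbf u}=(\ldots,\mathbf u_{-1},\mathbf u_0)\in D^{\mathbb Z_-}$ determines a state $\rho(\underline{\mathbf u})$ that depends continuously on it. We work over $\mathbb C$, which changes no dimensions, and define

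$$
\mathcal R=\{\underline{\mathbf u}\mapsto\operatorname{Tr}(O\rho(\underline{\mathbf u})) : O\text{ an operator}\},\qquad
\mathcal M=\operatorname{span}\{\rho(\underline{\mathbf u})\}.
$$

The total IPC is the dimension of $\mathcal R$ in $L^2$ [2, 5]. The input measure has full support on $D^{\mathbb Z_-}$, so continuous functions that agree almost surely agree everywhere. Hence

$$
C_{\rm tot}=\dim\mathcal R=\dim\mathcal M .
\tag{3}
$$

As in Ref. [5], this count includes the constant function. The centered convention of Ref. [7] gives one less.

## III. Total information processing capacity

Subsection III A replaces the channels in Eq. (2) by their generators. Subsection III B states the capacity formula, and Subsec. III C gives the structural results from which it follows.

### A. General sampled dynamics

Sampling a control system at a fixed period can destroy reachability, and standard criteria exclude resonances between eigenvalues [12]. For the linear span considered here, Hamiltonian encoding needs no such condition.

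**Lemma III.1 (Sampling).** *Let $L_0,V_1,\ldots,V_{N_{\rm u}}$ be matrices such that each $iV_m$ is diagonalizable with real spectrum. Consider the unital algebras*

$$
\mathcal A=\operatorname{alg}(L_0,V_m),\quad
\mathcal C=\operatorname{alg}(e^{L_{\mathbf u}}:\mathbf u\in D),\quad
\mathcal A_0=\operatorname{alg}(\operatorname{ad}_{L_0}^kV_m:k\ge0),
$$

*where $m$ takes all values. Then $\mathcal A_0\subseteq\mathcal C\subseteq\mathcal A$, and $e^{L_{\mathbf u}}\in\mathcal C$ for every complex $\mathbf u$.*

*Proof.* Given in Appendix A 2.

For a chain, the vacuum $\rho_0=((I-Z)/2)^{\otimes N}$ satisfies $L_0\rho_0=0$. This leads to an algebraic description of $\mathcal M$.

**Proposition III.2 (Span of the reservoir states).** *For every chain, $\mathcal M=\mathcal A\rho_0$.*

*Proof.* Given in Appendix A 2.

### B. Capacity of the XX chain

Write $\bar j=N+1-j$. We call the dephasing profile *palindromic* if $\kappa_{\bar j}=\kappa_j$ for all $j$.

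**Definition III.3 (Symmetry types).** A chain is

1. *mirror symmetric* if its profile is palindromic and, for some $s=\pm1$, $W_{\bar j}=sW_j$ for all $j$;
2. *twisted* if $h=0$, its profile is palindromic and, for some $s=\pm1$, $W_{\bar j}=s(-1)^jW_j$ for all $j$;
3. *asymmetric* otherwise.

The types are mutually exclusive, and a twisted chain has odd length.

**Theorem III.4 (Capacity formula).** *Let $\delta=1$ if $h=0$ and $\delta=0$ otherwise. Every chain satisfies*

$$
C_{\rm tot}=
\begin{cases}
4^N-\delta, & \text{asymmetric},\\[2pt]
\tfrac12\left(4^N+4^{\lceil N/2\rceil}\right)-\delta, & \text{mirror symmetric},\\[2pt]
\tfrac12\left(4^N+2^N\right), & \text{twisted}.
\end{cases}
\tag{4}
$$

*Proof.* Given in Appendix A 6.

There are no exceptional values of $\alpha$, $J$, $\gamma$, or the evolution time, and a uniform dephasing rate does not enter Eq. (4). The formula has three consequences for the design of the reservoir.

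First, disordered couplings are unnecessary for full capacity. For scalar input, $N\ge4$, and $h\ne0$, the sign pattern $(-,+,\ldots,+)$ attains $4^N$.

Second, random signs often fail at small sizes. For scalar input and even $N$, independent fair signs make a uniform chain mirror symmetric with probability $2^{1-N/2}$. At $h\ne0$, the sampling rule of Ref. [5] therefore gives a four-qubit reservoir 136 independent features instead of 256 with probability $1/2$. It gives a six-qubit reservoir 2080 instead of 4096 with probability $1/4$.

Third, dephasing can repair this loss. An arbitrarily small extra dephasing rate on the first qubit of a uniform chain yields capacity $4^N-\delta$ for every $W$.

### C. Irreducibility

Let $w_j=W_{j1}/\alpha$, and conjugate by $Z_j$ at every site with $w_j=-1$. This preserves the noise and the readout space. The couplings become $J\epsilon_j$ and the input weights become $\alpha c_{jm}$, where

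$$
\epsilon_j=w_jw_{j+1},\qquad c_{jm}=W_{jm}/W_{j1}.
$$

We use this gauge from now on. The conditions on $W$ in Definition III.3 are equivalent to

$$
\epsilon_{N-j}=\eta\,\epsilon_j,\qquad c_{\bar jm}=c_{jm}\qquad\text{for all }j,m,
\tag{5}
$$

with $\eta=1$ in the mirror case and $\eta=-1$ in the twisted case.

We write Pauli strings as words in $I,X,Y,Z$, and may omit trailing letters $I$. The *weight* of a word is its number of letters other than $I$. Transposes refer to the basis of words. On one site, $E_{ab}$ sends the letter $b$ to $a$ and the other letters to zero. Set $T_a=E_{aI}$ and $R_a=-\frac i2[a,\cdot\,]$, so that

$$
R_X=E_{ZY}-E_{YZ},\quad R_Y=E_{XZ}-E_{ZX},\quad R_Z=E_{YX}-E_{XY}.
$$

For a one-site map $b$, let $\hat b=\sum_jb^{(j)}$. For a two-site map $k$, let $\hat k=\sum_j\epsilon_jk^{(j,j+1)}$. Define

$$
g=\sum_{a=X,Y}(R_a\otimes E_{Ia}+E_{Ia}\otimes R_a),\qquad \Gamma_j=\gamma/2+2\kappa_j .
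$$

The Pauli relations give $-i[XX+YY,\cdot\,]=2(g-g^\top)$, and therefore

$$
\begin{aligned}
L_0&=2J(\hat g-\hat g^\top)+2h\hat R_Z-\gamma\hat T_Z-\gamma\hat E_{ZZ}-\sum_j\Gamma_j(E_{XX}+E_{YY})^{(j)},\\
V_m&=2\alpha\sum_jc_{jm}R_X^{(j)} .
\end{aligned}
\tag{6}
$$

In particular, $V_1=2\alpha\hat R_X$. A *rotation* will mean a map $e^{\theta\hat R_X}$.

Let $\Theta$ be the identity for an asymmetric chain and the reversal of $N$-letter words for a mirror symmetric chain. For a twisted chain, let $\Theta$ be reversal combined with $X\mapsto-X$ on every site. This last map reverses operator products, so it is not a unitary conjugation.

Let $\mathcal E$ be the fixed space of $\Theta$, with the extra condition, when $h=0$, that the coefficient of $X^N=X\cdots X$ vanishes. Let $\mathcal E_0$ be the traceless part of $\mathcal E$. Each term of Eq. (6) commutes with $\Theta$. When $h=0$, no term produces $X^N$ from another word. Thus $\mathcal E$ is $\mathcal A$-invariant, and it contains $\rho_0$.

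In the mirror case, $\operatorname{Tr}\Theta=4^{\lceil N/2\rceil}$ and $\Theta X^N=X^N$. In the twisted case, $\operatorname{Tr}\Theta=2^N$ and $\Theta X^N=-X^N$. It follows that $\dim\mathcal E$ is the right-hand side of Eq. (4), which proves the upper bound.

For the lower bound, we first remove the continuous parameters. Given a subspace $\mathcal S$, let $\operatorname{gr}\mathcal S$ be the span of the lowest-weight components of its nonzero elements. This is the usual associated graded space, and $\dim\operatorname{gr}\mathcal S=\dim\mathcal S$. Call a subspace *admissible* if it is graded by weight and invariant under $\hat g$, $\hat T_Y$, $\hat T_Z$, all $V_m$, and, when $h\neq0$, $\hat R_Y$.

**Lemma III.5 (Removal of the parameters).** *If $\mathcal S$ is $\mathcal A$-invariant, then $\mathcal S$ is invariant under $\hat T_Y$ and $\hat T_Z$, and $\operatorname{gr}\mathcal S$ is admissible.*

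*Proof.* Given in Appendix A 3.

The next lemma reduces the problem to the first qubit. Growing operators along a chain is a familiar method in local controllability [13] and in the study of conserved quantities [14]. Here no operator acting on a single qubit is available, and two directions are missed at each growth step and must be recovered separately.

**Lemma III.6 (Propagation).** *Let $\mathcal S$ be invariant under $\hat g$, $\hat T_Y$, $\hat T_Z$, and $\hat R_X$.*

(i) *If $X_1,Y_1,Z_1\in\mathcal S$, then $\mathcal S$ contains every word other than $I^N$ and $X^N$.*

(ii) *If the coefficients of $I^N,X_1,Y_1,Z_1$ vanish on $\mathcal S$, then $\mathcal S\subseteq\mathbb CX^N$.*

*Proof.* Given in Appendix A 4.

**Theorem III.7 (Irreducibility).** *For a chain with a palindromic profile, each of $\mathcal A_0$, $\mathcal C$, and $\mathcal A$ restricts to the algebra of all linear maps on $\mathcal E_0$.*

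*Proof.* Given in Appendix A 5.

The assumption $N\ge3$ is needed. For $N=2$, scalar input, $h\ne0$, and $\kappa=\gamma/4$, the operator $XX+YY+ZZ$ spans an invariant line in $\mathcal E_0$.

## IV. Effect of dephasing on the readout space

Uniform dephasing preserves the dimension of $\mathcal R$. We now show that it leaves no nonconstant element of $\mathcal R$ in place. Subsection IV A treats a single output, and Subsec. IV B compares different reservoirs.

### A. Realization of a single output

For a function $f$ of the history and $\mathbf v\in D$, define

$$
(S_{\mathbf v}f)(\ldots,\mathbf u_{-1},\mathbf u_0)=f(\ldots,\mathbf u_{-1},\mathbf u_0,\mathbf v).
$$

Such shifts are standard in the realization theory of state-affine systems [15]. The readout space of any QRC system with the echo state property and full tomography is invariant under them, because $S_{\mathbf v}$ replaces an observable by its image under the adjoint channel.

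**Theorem IV.1 (One output generates all).** *Let $f$ be a nonconstant output of a uniform chain. The constants and the iterated shifts of $f$ span $\mathcal R$. If $f$ is also a linear output of a QRC system with the echo state property on a $d$-dimensional Hilbert space, then $d^2\ge C_{\rm tot}>4^{N-1}$.*

*Proof.* Given in Appendix A 7.

The second system may use arbitrary input-dependent channels. Thus no reservoir with $N-1$ qubits and a linear readout reproduces even one nonconstant expectation value of the chain.

### B. Comparison of noise rates

**Theorem IV.2 (Independence of readout spaces).** *Consider finitely many uniform chains with the same inputs and pairwise distinct tuples $(N,\alpha,\gamma,\kappa)$. Their couplings, fields, and sign patterns are arbitrary. If outputs $f_1,\ldots,f_r$, one from each chain, have a constant sum, then each $f_i$ is constant.*

*Proof.* Given in Appendix A 8.

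In particular, running one chain at $r$ distinct uniform dephasing rates and pooling the features gives total capacity exactly

$$
1+r\,(C_{\rm tot}-1).
$$

For an asymmetric four-qubit chain with $h\ne0$, this equals $1+255r$. At full capacity, the comparison extends beyond chains.

**Theorem IV.3 (No Hamiltonian replaces dephasing).** *Let a uniform chain with rates $\gamma,\kappa$ have $C_{\rm tot}=4^N$. Suppose it shares a nonconstant output with a damped reservoir on $N$ qubits that has rates $\gamma_j',\kappa_j'$. Then*

$$
\frac1N\sum_j\gamma'_j=\gamma,\qquad \frac1N\sum_j\kappa_j'=\kappa .
$$

*Proof.* Given in Appendix A 8.

If $\kappa>0$, every nonconstant output of such a chain is therefore a target of capacity strictly less than one for every dephasing-free damped reservoir on $N$ qubits. This includes reservoirs with disordered, long-range, or many-body interactions.

## V. Conclusion

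We have computed the total IPC of the minimum complexity XX reservoir for all $N\ge3$, all bipolar input matrices, and all hyperparameters with nonzero input scaling, coupling, and amplitude damping. Its only losses come from a reflection, a twisted reflection, and a parity. Dephasing raises the total capacity only by breaking one of the two reflections. Changing a uniform dephasing rate preserves the number of features but replaces all the nonconstant ones. This gives an exact counterpart, at the level of readout spaces, of the numerical finding in Ref. [5] that dephasing is a separate resource.

The results concern exact expectation values and input sets with nonempty interior. They do not cover binary inputs. They also give no lower bound on small singular values of the feature covariance, or on the angles between readout spaces. Such bounds would be needed to decide how much of the capacity survives shot noise and ridge regularization.

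## Appendix A: Proofs

### 1. Proof of Lemma II.1

Let $\rho(t)=e^{tL_{\mathbf u}}\rho$, with jump operators $L_\mu$, and suppose $\rho(1)\xi=0$. The nonnegative function $\langle\xi,\rho(t)\xi\rangle$ is minimal at $t=1$, so its derivative vanishes there:

$$
\sum_\mu\langle L_\mu^*\xi,\rho(1)L_\mu^*\xi\rangle=0 .
$$

Hence the kernel of $\rho(1)$ is invariant under every $\sigma_j^+$, and its range is invariant under every $\sigma_j^-$. These commuting nilpotent operators have a common null vector in the range, and that vector must be the vacuum.

For any two states $\rho,\sigma$, both images therefore dominate $\varepsilon\rho_0$ for some $\varepsilon>0$. This gives $\|e^{L_{\mathbf u}}(\rho-\sigma)\|_1\le2-2\varepsilon$. By compactness, the supremum over $\rho,\sigma,\mathbf u$ is $2c$ with $c<1$. Every traceless self-adjoint operator of trace norm 2 is a difference of two states, so $c$ is a common contraction constant. ∎

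### 2. Proofs of Lemma III.1 and Proposition III.2

The inclusion $\mathcal C\subseteq\mathcal A$ is clear. A linear functional that vanishes on $\mathcal C$, applied to $e^{L_{\mathbf u}}$, gives an entire function vanishing on $D$. Hence $e^{L_{\mathbf u}}\in\mathcal C$ for all complex $\mathbf u$.

Fix $m$, and let $M=iV_m$ have distinct eigenvalues $\mu_a$. For small $\zeta$, let $\Pi_a(\zeta)$ be the Riesz projection of $M+\zeta L_0$ for the eigenvalues near $\mu_a$. It is analytic in $\zeta$.

For small $\zeta>0$, consider $\exp(L_0+M/\zeta)\in\mathcal C$. Its restrictions to the ranges of different $\Pi_a(\zeta)$ have disjoint spectra, because the $\mu_a$ are real and the moduli of the eigenvalues are therefore separated. Each $\Pi_a(\zeta)$ is thus a polynomial in this matrix and lies in $\mathcal C$. Consequently all Taylor coefficients of

$$
\sum_a\mu_a\Pi_a(\zeta)=\sum_{k\ge0}\zeta^kM_k
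$$

lie in $\mathcal C$, and diagonalizability gives $M_0=M$. The series commutes with $M+\zeta L_0$, so

$$
[L_0,M_k]=[M_{k+1},M_0].
$$

The algebra generated by the $M_k$ is therefore stable under $\operatorname{ad}_{L_0}$. It contains $V_m$, and hence every $\operatorname{ad}^k_{L_0}V_m$. This proves the lemma.

The space $\mathcal M$ is $\mathcal C$-invariant. By Lemma II.1, it contains $\lim_ne^{nL_0}\rho(\underline{\mathbf u})=\rho_0$. For $B\in\mathcal A_0$ we have $L_0B\rho_0=[L_0,B]\rho_0\in\mathcal A_0\rho_0$. Thus $\mathcal A\rho_0=\mathcal A_0\rho_0\subseteq\mathcal M$. Conversely, every $\rho(\underline{\mathbf u})$ is a limit of finite evolutions started from $\rho_0$, so it lies in $\mathcal A\rho_0$. ∎

### 3. Proof of Lemma III.5

The maps preserving $\mathcal S$ form an algebra that contains $L_0$ and $\hat R_X$. Conjugation by the rotation through $\pi$ changes the signs of $\hat R_Z$ and $\hat T_Z$ in Eq. (6), and fixes the other terms. The algebra therefore contains

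$$
B_Z=2h\hat R_Z-\gamma\hat T_Z,\qquad B_Y=[B_Z,\hat R_X]=2h\hat R_Y-\gamma\hat T_Y .
$$

If $h=0$, it contains $\hat T_Y$ and $\hat T_Z$. If $h\ne0$, the identities

$$
[B_Y,B_Z]=4h^2\hat R_X-4h\gamma\hat T_X,\qquad [B_Z,\hat T_X]=2h\hat T_Y
$$

show that it contains $\hat T_X$ and $\hat T_Y$, and then also $\hat T_Z$ and $\hat R_Y$.

If a map preserves $\mathcal S$, its component of lowest degree with respect to weight preserves $\operatorname{gr}\mathcal S$. The maps $\hat T_a$, $\hat R_a$, and $V_m$ are homogeneous. The lowest component of $L_0$ is $2J\hat g$, of degree $-1$. ∎

### 4. Proof of Lemma III.6

**Bond maps.** Put $t_a=T_a\otimes1+1\otimes T_a$ and

$$
k_1=[t_Z,g],\quad k_2=[t_Y,g],\quad k_3=\tfrac12[t_Z,k_1],\quad k_4=\tfrac12[t_Y,k_2].
$$

These maps and $g$ commute with the exchange of the two sites, and annihilate $II,XX,YY,ZZ$. Their other values follow from Table I.

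*Table I. Values of the bond maps.*

| | $XI$ | $YI$ | $ZI$ | $XY$ | $XZ$ | $YZ$ |
|---|---|---|---|---|---|---|
| $g$ | $0$ | $0$ | $0$ | $IZ-ZI$ | $-IY$ | $IX$ |
| $k_1$ | $IY$ | $-IX$ | $0$ | $0$ | $-ZY$ | $ZX$ |
| $k_2$ | $ZI-IZ$ | $0$ | $-XI$ | $YZ-ZY$ | $-YY$ | $YX$ |
| $k_3$ | $ZY$ | $-ZX$ | $0$ | $0$ | $0$ | $0$ |
| $k_4$ | $ZY-YZ$ | $0$ | $-XY$ | $0$ | $0$ | $0$ |

Let $\mathfrak K$ be the span of all conjugates of these five maps by rotations. Since $[\hat T_a,\hat k]=\widehat{[t_a,k]}$, every $\hat k$ with $k\in\mathfrak K$ preserves $\mathcal S$. Note that $k_1^\top=-k_1$.

Set $P=Y+iZ$ and $Q=Y-iZ$. The *charge* is the eigenvalue of $i\hat R_X$, so the letters $P,Q,I,X$ carry charges $1,-1,0,0$. Let $\mathcal G$ be the span of $YY-ZZ$ and all two-letter Pauli words other than $XX,YY,ZZ$. It contains every two-site vector of nonzero charge, and $PQ\equiv QP\equiv2YY$ modulo $\mathcal G$.

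Call a bond map *inner* if its range lies in $\mathcal G$ and it annihilates $aI$ for every letter $a$. Both $\mathfrak K$ and the transposed family $\mathfrak K^\top$ have the following four properties.

(a) *Every member annihilates $II$ and $XX$, and its values have no $II$ or $XX$ component.*

This is read from the table.

(b) *The words $aI$ and the vectors $k(aI)$ span a space containing $\mathcal G$.*

The span is rotation invariant, and contains $IX$ and $IY$ because of $k_1$. For $\mathfrak K$, the maps $k_3$ and $k_4$ supply $ZY,ZX,XY$. For $\mathfrak K^\top$, the map $g^\top$ supplies $ZY,ZX,YX-XY$. Rotations give the rest. In particular, the rotations of $ZY$ span $ZY$, $YZ$, and $YY-ZZ$.

(c) *Some member sends $ZI$ to $XI$.*

For $\mathfrak K$, take $-k_2$. For $\mathfrak K^\top$, combine $k_2^\top(ZI)=XI-IX$ with the conjugate of $k_1$ that sends $ZI$ to $-IX$.

(d) *There are inner members $k_0,k_+,k_-$ such that*

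$$
k_0(XZ)=-IY,\quad k_0(YZ)=IX,\quad k_+(XQ)=\tfrac14PP,\quad k_+(QQ)=-\tfrac12(XP+PX),
$$

*and $k_-$ obeys the same formulas as $k_+$ with $P$ and $Q$ exchanged.*

Take $k_0=g$ for $\mathfrak K$ and $k_0=k_3^\top$ for $\mathfrak K^\top$. Let $k_\pm$ be the components of $k_1$ that change the charge by $\pm3$. They are Fourier coefficients of the conjugates of $k_1$, so they belong to both families. They preserve weight and hence vanish on weights zero and one. Their ranges lie in sectors of nonzero charge. The stated values follow from $k_1(XQ)=iZY$ and $k_1(QQ)=-i(ZX+XZ)$.

**Growth.** Let $\mathcal O_\ell$ be the span of words supported on the first $\ell$ sites. Let $\mathcal O_\ell^\circ$ be the span of those other than $X^\ell$. Fix one of the two families. Let $\mathcal T\supseteq\mathcal O_1$ be a subspace invariant under rotations and under $\hat k$ for every member $k$. We prove that $\mathcal T\supseteq\mathcal O_N^\circ$.

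*Step 1: if $2\le\ell\le N$ and $\mathcal O_{\ell-1}\subseteq\mathcal T$, then $\mathcal O_{\ell-2}\otimes\mathcal G\subseteq\mathcal T$.*

Let $p$ be a word of length $\ell-2$. By (a), $\hat k(p\,a)$ equals $\epsilon_{\ell-1}\,p\,k(aI)$ modulo $\mathcal O_{\ell-1}$. Now apply (b).

*Step 2: if $3\le\ell\le N$ and $\mathcal O_{\ell-2}\otimes\mathcal G\subseteq\mathcal T$, then $\mathcal O^\circ_\ell\subseteq\mathcal T$.*

Let $k$ be inner, let $p$ have length $\ell-3$, and let $a,b,c$ be letters with $bc\in\mathcal G$. In $\hat k(p\,abc)$, every bond other than $ab$ contributes an element of $\mathcal O_{\ell-2}\otimes\mathcal G$. Hence $p\,k(ab)\,c\in\mathcal T$.

The choices $(k,abc)=(k_0,XZY)$, $(k_+,XQQ)$, $(k_-,XPP)$, and $(k_+,QQQ)$ give

$$
p\,IYY,\quad p\,PPQ,\quad p\,QQP,\quad p\,(XPQ+PXQ)\ \in\mathcal T .
$$

Thus $p\,aYY\in\mathcal T$ for every letter $a$. It follows that $\mathcal T$ contains all words of length $\ell$ that do not end in $XX$.

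Suppose next that $2\le n<\ell$ and that $\mathcal T$ contains all words of length $\ell$ ending in fewer than $n$ letters $X$. Apply $\hat k$, with $k$ inner, to a word $p\,ab\,X^{n-1}$ of length $\ell$ with $b\ne X$. By (a), every bond other than $ab$ yields words ending in fewer than $n$ letters $X$. Hence $p\,k(ab)X^{n-1}\in\mathcal T$.

By (d), $k(ab)$ can be a nonzero multiple of $IX$, $XP+PX$, or $XQ+QX$. This supplies all words ending in exactly $n$ letters $X$. Induction on $n$ completes the step.

*Step 3: if $2\le\ell<N$ and $\mathcal O_\ell^\circ\subseteq\mathcal T$, then $\mathcal O_\ell\subseteq\mathcal T$.*

Take $k$ from (c). By (a), $\hat k(X^{\ell-1}Z)$ equals $\epsilon_\ell X^\ell$ modulo $\mathcal O^\circ_\ell$.

*Step 4: $\mathcal O_2^\circ\subseteq\mathcal T$.*

Step 1 gives $\mathcal G\subseteq\mathcal T$, so it suffices to obtain $ZZ$. Here we use the third site. For $\mathfrak K^\top$, we have $\hat k_2^\top(ZXI)=-\epsilon_2ZZI$. For $\mathfrak K$,

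$$
\hat k_1(YXI)=\epsilon_2YIY,\qquad \hat k_4(YYI-ZZI)=\epsilon_2ZXY,
$$

$$
\hat g(ZXY)=-\epsilon_1YIY+\epsilon_2(ZIZ-ZZI).
$$

Since $ZIZ$ is a rotation of $YIY$, we again obtain $ZZI\in\mathcal T$.

Starting from Step 4 and repeating Steps 3, 1, and 2 gives $\mathcal O_N^\circ\subseteq\mathcal T$.

**Conclusion.** For (i), let $\mathcal S_0$ be the traceless part of $\mathcal S$. By (a), the result applies to $\mathcal T=\mathbb CI^N\oplus\mathcal S_0$ with the family $\mathfrak K$. For (ii), apply it with $\mathfrak K^\top$ to the annihilator of $\mathcal S$ under the bilinear form that makes the Pauli words orthonormal. ∎

### 5. Proof of Theorem III.7

*Step 1: the weight-one sector.* Let $\mathcal S$ be admissible. For $v\in\mathbb C^N$, write $v\cdot X=\sum_jv_jX_j$ and $\mathcal F_X=\{v:v\cdot X\in\mathcal S\}$. Define $\mathcal F_Y$ and $\mathcal F_Z$ likewise. Rotations give $\mathcal F_Y=\mathcal F_Z$. If $h\ne0$, invariance under $\hat R_Y$ also gives $\mathcal F_X=\mathcal F_Y$.

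Let $A$ be the symmetric matrix whose only nonzero entries are $A_{j,j+1}=A_{j+1,j}=\epsilon_j$. Let $\Delta$ be diagonal with entries $\Delta_j=\epsilon_{j-1}+\epsilon_j$, where $\epsilon_0=\epsilon_N=0$. Table I gives

$$
\begin{aligned}
\hat k_1(v\cdot X)&=(Av)\cdot Y, & \hat k_1(v\cdot Y)&=-(Av)\cdot X,\\
\hat k_2(v\cdot X)&=((\Delta-A)v)\cdot Z, & \hat k_2(v\cdot Z)&=-(\Delta v)\cdot X,
\end{aligned}
\tag{A1}
$$

and $\hat k_2(v\cdot Y)=0$. Thus $A$ and $\Delta$ each map $\mathcal F_X$ into $\mathcal F_Y$ and $\mathcal F_Y$ into $\mathcal F_X$. Invariance under $V_m$ shows that $C_m=\operatorname{diag}(c_{1m},\ldots,c_{Nm})$ preserves $\mathcal F_Y$.

The entries of $\Delta$ are $\pm1$ at the two ends, and $0$ or $\pm2$ elsewhere. Hence

$$
\Pi=\Delta^2(4-\Delta^2)/3
$$

is the coordinate projection onto $\operatorname{span}(e_1,e_N)$, and it preserves both spaces.

Define polynomials by $q_0=0$, $q_1=1$, and $q_{j+1}(t)=tq_j(t)-q_{j-1}(t)$. Then $q_j$ has the parity of $j-1$, and induction gives

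$$
q_j(A)e_1=\pm e_j,\qquad q_j(A)e_N=\pm e_{\bar j}.
\tag{A2}
$$

*Step 2: reaching the first qubit.* Let $\mathcal S\subseteq\mathcal E_0$ be admissible and nonzero. It cannot equal $\mathbb CX^N$, because that line is outside $\mathcal E$ when $h=0$ and is not $\hat R_Y$-invariant when $h\ne0$. By Lemma III.6(ii) and the grading, $\mathcal S$ contains

$$
\xi=v^X\cdot X+v^Y\cdot Y+v^Z\cdot Z\qquad\text{with }(v_1^X,v_1^Y,v_1^Z)\neq0 .
$$

Averaging over rotations extracts the $X$ part of a weight-one vector. Apply this to $\xi$, to $\hat k_2\xi$, and to $\hat k_2\hat R_X\xi$. We find that $v^X$, $\Delta v^Z$, and $\Delta v^Y$ lie in $\mathcal F_X$. After applying $\Pi$, we obtain $v=e_1+te_N\in\mathcal F_X$ for some $t\in\mathbb C$.

We claim that

$$
(1+\Theta)X_1,\ (1+\Theta)Y_1,\ (1+\Theta)Z_1\in\mathcal S .
\tag{A3}
$$

Suppose first that the chain is mirror symmetric or twisted. The vectors $v\cdot X$, $(\Delta v)\cdot Y$, and $(\Delta v)\cdot Z$ lie in $\mathcal S$, so they are fixed by $\Theta$. They are therefore nonzero multiples of the vectors in Eq. (A3).

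Now suppose that the chain is asymmetric. For a diagonal matrix $M$ and $j\ne\bar j$, Eq. (A2) gives

$$
K(M,j):=\Pi\, q_j(A)\,M\,q_j(A)\,\Pi=M_{jj}\,e_1e_1^\top+M_{\bar j\bar j}\,e_Ne_N^\top .
$$

Each of the following matrices preserves $\mathcal F_X$.

- The matrix $\Delta K(\Delta,j)$ does so because it is even in $A$ and $\Delta$.
- The matrix $K(C_m,j)$ does so directly when $j$ is even. For odd $j$, it preserves $\mathcal F_Y$ and equals $\Delta K(C_m,j)\Delta$.
- The matrix $\Delta\Pi$ does so when $h\ne0$.

Assume that all of these are scalar on $\operatorname{span}(e_1,e_N)$, and put $\eta=\Delta_1\Delta_N$. Then $\Delta_{\bar j}=\eta\Delta_j$ for $j\ne\bar j$, and induction from the ends gives $\epsilon_{N-j}=\eta\epsilon_j$. Also $c_{\bar jm}=c_{jm}$, and $\eta=1$ if $h\ne0$. The profile is palindromic, so Eq. (5) makes the chain mirror symmetric or twisted, a contradiction.

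One of the matrices therefore has distinct diagonal entries at $1$ and $N$. Applying it to $v$ shows that $e_1\in\mathcal F_X$. Then $\Delta e_1=\pm e_1\in\mathcal F_Y$, which proves Eq. (A3).

*Step 3: irreducibility of $\mathcal A$.* The four operators in Lemma III.6 commute with $\Theta$. Part (i) of that lemma therefore applies to $\{\xi:(1+\Theta)\xi\in\mathcal S\}$, and gives $\mathcal S\supseteq\mathcal E_0\cap\mathcal O_N^\circ$. If $h=0$, this intersection is $\mathcal E_0$. If $h\ne0$, we also have $X^N=e^{\pi\hat R_Y/2}Z^N\in\mathcal S$. In both cases, $\mathcal S=\mathcal E_0$.

Let $\mathcal S'\subseteq\mathcal E_0$ be nonzero and $\mathcal A$-invariant. Since $\mathcal E_0$ is graded, it contains $\operatorname{gr}\mathcal S'$, which is admissible by Lemma III.5. Hence $\dim\mathcal S'=\dim\mathcal E_0$. By Burnside's theorem, $\mathcal A$ restricts to the full matrix algebra on $\mathcal E_0$.

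*Step 4: the smaller algebras.* Restrict all maps to $\mathcal E_0$. The largest eigenvalue of $iV_1$ is simple, with eigenvector $P^N$. Its rank-one spectral projection $F$ belongs to $\mathcal A_0$. The identities

$$
L_0F=[L_0,F]F+FL_0F,\qquad FL_0=F[F,L_0]+FL_0F,
$$

together with $FL_0F\in\mathbb CF$, show that $L_0F\in\mathcal A_0F$ and $FL_0\in F\mathcal A_0$. Since $[L_0,\mathcal A_0]\subseteq\mathcal A_0$, the span of $\mathcal A_0F\mathcal A_0$ is a nonzero two-sided ideal of $\mathcal A$. A full matrix algebra is simple, so $\mathcal A_0=\mathcal A$ on $\mathcal E_0$. Lemma III.1 gives the same conclusion for $\mathcal C$. ∎

### 6. Proof of Theorem III.4

We know that $\mathcal M=\mathcal A\rho_0\subseteq\mathcal E$, and that $\dim\mathcal E$ is the right-hand side of Eq. (4).

Suppose the profile is palindromic. The traceless part of $\mathcal M$ is invariant and contains $V_1\rho_0\ne0$. It equals $\mathcal E_0$ by Theorem III.7, so $\mathcal M=\mathcal E$.

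Suppose instead that $\kappa_j\ne\kappa_{\bar j}$ for some $j$. By Lemma III.5, $\mathcal M$ contains $2^Ne^{\hat T_Z}\rho_0=I^N$ and $\hat T_YI^N=\sum_lY_l$. The lowest-weight component of $L_0\sum_lY_l$ is

$$
-\sum_l\Gamma_lY_l-2h\sum_lX_l .
$$

Consider the admissible space $\mathcal S=\operatorname{gr}\mathcal M$, with the notation of Step 1 in Appendix A 5. Rotations separate the two sums, so $\mathcal F_Y$ contains both $(1,\ldots,1)$ and $(\Gamma_1,\ldots,\Gamma_N)$.

By Eq. (A2), the images of these two vectors under $\Pi q_j(A)$ are linearly independent. Both images lie in $\mathcal F_Y$ if $j$ is odd, and in $\mathcal F_X$ if $j$ is even. Thus $e_1$ belongs to one of these spaces and, after applying $\Delta$, to both.

Lemma III.6(i) and $I^N\in\mathcal S$ give $\mathcal O_N^\circ\subseteq\mathcal S$. If $h\ne0$, then $X^N\in\mathcal S$ as before. Hence $\dim\mathcal M=\dim\mathcal S\ge4^N-\delta$, and Eq. (3) completes the proof. ∎

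### 7. Proof of Theorem IV.1

The space $\mathcal R$ is the dual of $\mathcal M=\mathcal E$, and the constant function corresponds to the trace. Therefore

$$
\mathcal R/\mathbb C1\cong\mathcal E_0^*,
\tag{A4}
$$

where $S_{\mathbf v}$ acts as the dual of $e^{L_{\mathbf v}}$. By Theorem III.7, this quotient is irreducible under the shifts, so the class of any nonconstant $f$ generates it.

The readout space of the second system is shift invariant and contains $1$ and $f$. It therefore contains $\mathcal R$, and its dimension is at most $d^2$. ∎

### 8. Proofs of Theorems IV.2 and IV.3

**A common step.** Consider a uniform chain and a damped reservoir, the latter marked by primes. Let $\mathcal E_0'$ be a space of traceless operators invariant under $L_0'$ and the $V_m'$. Suppose that an isomorphism $\mathcal E_0\to\mathcal E_0'$ intertwines $e^{L_{\mathbf u}}$ and $e^{L'_{\mathbf u}}$ for all $\mathbf u\in D$.

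Its graph is invariant under the direct sum of the channels. Apply Lemma III.1 to this direct sum, and identify the two spaces through the isomorphism. We obtain

$$
e^{L_0'}=e^{L_0},\qquad \operatorname{ad}_{L_0'}^kV_m'=\operatorname{ad}_{L_0}^kV_m\quad\text{for all }k,m.
$$

Thus $L_0'-L_0$ commutes with $\mathcal A_0$, and Theorem III.7 makes it a scalar $c$. Since $e^c=1$, this scalar is imaginary. The two systems consequently share the three quantities

$$
\operatorname{spec}V_1,\qquad \operatorname{Re}\operatorname{Tr}(FL_0),\qquad \operatorname{Re}\operatorname{Tr}L_0 .
\tag{A5}
$$

Here all maps are restricted to the identified spaces, the spectrum includes multiplicities, and $F$ is the spectral projection for the largest eigenvalue of $iV_1$.

When the first input column is $(\alpha,\ldots,\alpha)$, the map $F$ is the Hilbert–Schmidt orthogonal projection onto $P^N$. The Hamiltonian part of a Lindbladian is anti-Hermitian, so it does not contribute to the real parts in Eq. (A5). For any damped reservoir with this input column,

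$$
\operatorname{Re}\operatorname{Tr}(FL_0)=-\frac12\sum_j(\Gamma_j+\gamma_j),\qquad \Gamma_j=\gamma_j/2+2\kappa_j .
\tag{A6}
$$

**Proof of Theorem IV.2.** Regard each $\mathcal R/\mathbb C1$ as a module over the algebra of shifts, inside the continuous functions modulo constants. These modules are simple. A sum of pairwise nonisomorphic simple submodules is direct. It therefore suffices to show that isomorphic modules have the same $(N,\alpha,\gamma,\kappa)$.

By Eq. (A4), isomorphic modules share the quantities (A5). The space $\mathcal E_0$ contains $P^N$ and $\sum_jP^{j-1}IP^{N-j}$. The two largest eigenvalues of $iV_1$ are thus $2\alpha N$ and $2\alpha(N-1)$, and they determine $\alpha$ and $N$. Equation (A6) then determines $\Gamma+\gamma$, where $\Gamma=\gamma/2+2\kappa$.

For fixed $N$, our gauge leaves at most five possibilities for $\mathcal E_0$, and Eq. (4) shows that their dimensions are distinct. The two chains therefore have the same space $\mathcal E_0$. Let $n_a$ be the trace on this space of the letter-counting map $\hat E_{aa}$. Rotation invariance gives $n_Y=n_Z$, and $n_X>0$ because $(1+\Theta)X_1\in\mathcal E_0$. Since $\hat T_Z$ is nilpotent, Eq. (6) gives

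$$
\operatorname{Re}\operatorname{Tr}L_0=-n_X\Gamma-n_Y(\Gamma+\gamma).
$$

This determines $\Gamma$, and hence both $\gamma$ and $\kappa$. ∎

**Proof of Theorem IV.3.** By Theorem IV.1, the readout space $\mathcal R'$ contains $\mathcal R$. Since $\dim\mathcal R=4^N$, the two are equal. The common step therefore applies, with $\mathcal E_0$ and $\mathcal E_0'$ both equal to the space of all traceless operators.

Equality of the spectra of $V_1$ and $V_1'$ gives equality of the traces of $e^{\theta V_1}$ and $e^{\theta V_1'}$, so

$$
\prod_{j=1}^N\cos^2(W'_{j1}\theta)=\cos^{2N}(\alpha\theta).
$$

The first positive zero of the right-hand side is $\pi/(2\alpha)$, and it has order $2N$. It must be the first positive zero of every factor on the left. Hence $|W_{j1}'|=\alpha$ for all $j$. After conjugating by suitable $Z_j$, we may apply Eq. (A6) to both systems.

On all traceless operators, $\operatorname{Re}\operatorname{Tr}L_0'=-4^{N-1}\sum_j(2\Gamma_j'+\gamma_j')$. The last two quantities in Eq. (A5) now yield

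$$
\sum_j\left(\tfrac34\gamma_j'+\kappa_j'\right)=N\left(\tfrac34\gamma+\kappa\right),\qquad
\sum_j\left(\tfrac12\gamma_j'+\kappa_j'\right)=N\left(\tfrac12\gamma+\kappa\right).
$$

Subtraction gives $\sum_j\gamma_j'=N\gamma$, and then $\sum_j\kappa_j'=N\kappa$. ∎
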